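\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\expop}{\mathbb{E}}
\DeclareMathOperator{\entop}{\mathbb{H}}
\DeclareMathOperator{\kl}{\mathbb{D}}
\DeclareMathOperator{\dev}{dev}
\newcommand{\setx}{\mathcal{X}}
\newcommand{\setz}{\mathcal{Z}}
\newcommand{\setd}{\mathcal{D}}
\newcommand{\setc}{\mathcal{C}}
\newcommand{\setp}{\mathcal{P}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\oleq}[1]{\overset{\text{(#1)}}{\leq}}
\newcommand{\oeq}[1]{\overset{\text{(#1)}}{=}}

\title{Optimal Exponents for Exact Generation and\\
Distribution Matching Between\\ Almost All Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable-to-variable length codes that convert one finite memoryless source into another are studied as a function of the expected codeword length $L$. For almost every pair of sources, the least rate gap of exact random number generation is shown to be $L^{-(k+3)/2+o(1)}$, where $k$ is the smaller alphabet size. For the same pairs, exact invertible matching with a random encoder has the same least rate gap, and the least normalized informational divergence of one-to-one distribution matching is $L^{-(k+2)+o(1)}$. One converse covers these three problems and resolution coding. For every pair of sources, the three quantities are $o(1/L)$. They are $O(L^{-1-c})$ for some $c>0$ if the probabilities are algebraic.
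\end{abstract}

\section{Introduction}
A variable length code between two discrete memoryless sources (DMSs) consists of two rooted trees and a mapping between their leaves. The first tree parses a source $P_X$. The second tree holds the codewords, which should look like the output of a target $P_Z$. B\"ocherer and Amjad \cite{BA} used this model to derive converses for exact random number generation, resolution coding, and distribution matching. In the limit of zero normalized divergence, a deterministic encoder needs at least, and an invertible encoder can take at most,
\begin{align}
R_0=\entop(P_X)^{-1}\entop(P_Z)
\end{align}
input letters per output letter. These converses do not say how large the trees must be to approach the limit. We allow an expected codeword length of at most $L$ and ask two questions.
\begin{itemize}
\item[(1)] If the output is exact, how close to $R_0$ can the rate be?
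\item[(2)] If the encoder is one-to-one, how small can the normalized divergence be?
\end{itemize}

The classical answers pay a constant per codeword, which gives $O(1/L)$. This holds for exact generation \cite{KY,HH}, for exact matching by homophonic coding \cite{JKM,HoH}, and for one-to-one matching of fair bits \cite{BM,AB}. Kozen and Soloviev \cite{KS} study the trade-off between length and efficiency of exact conversion and obtain gaps of this order in several cases. If the target is uniform, then (2) asks for the redundancy of variable-to-variable length source codes. Here Khodak \cite{Kh} obtained $L^{-5/3}$; see Bugeaud, Drmota, and Szpankowski \cite{BDS}. Merhav \cite{Me} lists this as the best known bound for general memoryless sources and the optimum as open.

We determine the exponents in (1) and (2) for almost every pair of sources, see Tab.~\ref{tab:main}. They grow with the size of the smaller alphabet. For example, for almost every target, the least rate gap of exact generation is $L^{-2+o(1)}$ from a fair coin, but $L^{-5/2+o(1)}$ from almost every biased coin.

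Two ideas in our construction come from \cite{Kh,BDS}: words are stopped in rounds when their log-probabilities solve a Diophantine approximation problem, and errors of both signs are balanced. There, one tree is designed and Kraft's inequality supplies the other. Here, both trees must be designed together, and their leaves must agree in number as well as in probability.

Sec.~\ref{sec:codes} defines the codes and states the results. In Sec.~\ref{sec:lattice}, we view the nodes of a tree as lattice points. In Sec.~\ref{sec:partial}, we match parts of two trees, and in Sec.~\ref{sec:ach}, we assemble these parts into codes. Sec.~\ref{sec:conv} proves the converses.

\begin{table}
\caption{Optimal Orders for Almost Every Pair of Sources, up to Factors $L^{o(1)}$, with $k=\min\{|\setx|,|\setz|\}$.}
\label{tab:main}
\centering
\begin{tabular}{lll}
\toprule
code&quantity&order\\\midrule
exact generator&rate above $R_0$&$L^{-(k+3)/2}$\\
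exact matcher&rate below $R_0$&$L^{-(k+3)/2}$\\
one-to-one matcher&normalized divergence&$L^{-(k+2)}$\\\bottomrule
\end{tabular}
\end{table}

\section{Codes on Two Rooted Trees}
\label{sec:codes}
\subsection{Notation}
Logarithms are natural. The alphabets $\setx,\setz$ are finite with at least two letters each, and $P_X,P_Z$ are strictly positive. The positive constants $c,C$ depend only on the sources and may change from line to line.

For strings $d$ over $\setx$ and $y$ over $\setz$, let $P(d)$ and $Q(y)$ be the product probabilities, and let $\ell(\cdot)$ denote length. We define the \emph{levels} and the \emph{mismatch}
\begin{align}
a(d)&=-\ln P(d),\qquad b(y)=-\ln Q(y),\\
w(d,y)&=b(y)-a(d).
\end{align}
Let $\lambda$ be the largest level of a single letter of either source. Level and length agree up to constant factors.

A set of nonempty strings is \emph{complete} if it is prefix-free and its probabilities sum to one. It is then the set of leaves of a rooted tree. We allow infinite trees, as is needed for exact generation \cite{KY,HH}.

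\subsection{Three Costs}
A \emph{code} consists of a complete dictionary $\setd$ over $\setx$, a complete codebook $\setc$ over $\setz$, and a possibly random mapping from $\setd$ to $\setc$. The parsed word $D$ has distribution $P$ on $\setd$, and its image is $Y$. We assume $\expop[\ell(Y)]<\infty$. The \emph{rate} is $R=\expop[\ell(D)]/\expop[\ell(Y)]$. We write
\begin{align}
\Delta=\kl(P_Y\Vert Q),\quad \Lambda=\entop(D|Y),\quad \Psi=\entop(Y|D)
\end{align}
where $Q$ is restricted to $\setc$. These are the divergence from the target, the entropy that the encoder loses, and the entropy that it adds. Setting two of them to zero gives three classes of codes.
\begin{enumerate}
\item An \emph{exact generator} has $\Delta=\Psi=0$.
\item An \emph{exact matcher} has $\Delta=\Lambda=0$.
\item A \emph{one-to-one matcher} has $\Lambda=\Psi=0$.
\end{enumerate}
A resolution code requires only $\Psi=0$.

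The Leaf Entropy Lemma \cite{BA}, which for infinite trees is Wald's identity, gives $\entop(D)=\expop[\ell(D)]\entop(P_X)$. If $\Delta=0$, it also gives $\entop(Y)=\expop[\ell(Y)]\entop(P_Z)$. Since $\entop(D)=\entop(Y)+\Lambda-\Psi$, we have
\begin{align}
\Delta=0\;\Rightarrow\;R=R_0+\frac{\Lambda-\Psi}{\expop[\ell(Y)]\entop(P_X)}.\label{eq:rate}
\end{align}
Among codes with $\expop[\ell(Y)]\leq L$, let $R_{\rm g}(L)$ be the infimum rate of exact generators, let $R_{\rm m}(L)$ be the supremum rate of exact matchers, and let $\bar\Delta(L)$ be the infimum of $\Delta/\expop[\ell(Y)]$ over one-to-one matchers.

\subsection{Ranks}
The levels of the letters of $\setx$ generate an additive group $\Gamma_X\subset\reals$. Let $r$ be its rank and let $\alpha\in\reals^r$ be a basis over $\ints$. Define $\Gamma_Z$, its rank $s$, and a basis $\beta\in\reals^s$ in the same way. Put $\Gamma=\Gamma_X+\Gamma_Z$, $\omega=(-\alpha,\beta)$, and
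\begin{align}
k=\min\{r,s\},\quad K=\max\{r,s\},\quad\kappa=\frac{k+1}{2}.
\end{align}
For $n\in\ints^{r+s}$, let $\Pi(n)$ be the product of the numbers $\max\{1,|n_i|\}$ with a largest one left out. We call the pair of sources \emph{Diophantine} if the bases can be chosen so that for every $\epsilon>0$ there is $c_\epsilon>0$ with
\begin{align}
|\omega\cdot n|\geq c_\epsilon\,\Pi(n)^{-1-\epsilon}\quad\text{for all }n\in\ints^{r+s}\setminus\{0\}.\label{eq:dio}
\end{align}
For Diophantine pairs, we always use such bases.

\begin{proposition}\label{prop:generic}
Lebesgue almost every pair is Diophantine with $r=|\setx|$ and $s=|\setz|$. If one source is uniform, then the pair is Diophantine with $k=1$ for almost every choice of the other source.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:generic}.
\end{IEEEproof}

\subsection{Scaling Laws}
\begin{theorem}\label{thm:main}
For a Diophantine pair, as $L\to\infty$,
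\begin{align}
R_{\rm g}(L)-R_0&=L^{-(k+3)/2+o(1)},\label{eq:gen}\\
R_0-R_{\rm m}(L)&=L^{-(k+3)/2+o(1)},\label{eq:mat}\\
\bar\Delta(L)&=L^{-(k+2)+o(1)}.\label{eq:one}
\end{align}
Moreover, uniformly over all codes with $\expop[\ell(Y)]\leq L$,
\begin{align}
\sqrt{\Delta}+\Lambda+\Psi\geq L^{-(k+1)/2-o(1)}.\label{eq:joint}
\end{align}
\end{theorem}

Each of the three classes attains the exponent in \eqref{eq:joint}. Thus nothing is gained in the exponent by sharing the cost among the three terms. In particular, a resolution code cannot have both a better divergence exponent than a one-to-one matcher and a better loss exponent than an exact generator.

For a uniform target and almost every source, \eqref{eq:one} gives redundancy exponent $3$. We caution that \cite{BDS} also states an achievability bound for almost all sources whose exponent grows with $|\setx|$. For large alphabets, such a bound is incompatible with \eqref{eq:joint}.

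We do not verify \eqref{eq:dio} for any particular pair with rational probabilities. The next result does not need it.

\begin{theorem}\label{thm:all}
For every pair of sources, the left-hand sides of \eqref{eq:gen}--\eqref{eq:one} are $o(1/L)$. If all letter probabilities are algebraic numbers, they are $O(L^{-1-c})$ for some $c>0$ that depends on the pair.
\end{theorem}

Both theorems concern the existence of codes. The trees that we construct have exponentially many leaves in $L$, and we make no claim about efficient encoding.

\section{Lattice Points on Trees}
\label{sec:lattice}
\subsection{Visiting Probabilities}
Each string $d$ has unique coordinates $u(d)\in\ints^r$ with $a(d)=\alpha\cdot u(d)$. Coordinates add under concatenation. Define
\begin{align}
G_X(u)=\sum_{d\colon u(d)=u}P(d).
\end{align}
Since levels increase along a path, this is the probability that the source visits $u$. We have $G_X(0)=1$, and $G_X(u)=0$ if $\alpha\cdot u<0$.

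The source drifts in the direction $\mu=\expop[u(X)]/\entop(P_X)$, which satisfies $\alpha\cdot\mu=1$. The \emph{deviation} of $u$ is $\dev u=|u-(\alpha\cdot u)\mu|$, where $|\cdot|$ is the maximum norm. For the target, we define the coordinates $v(y)$, the function $G_Z$, the drift $\nu$, and $\dev v$ accordingly. Note that
\begin{align}
w(d,y)=\omega\cdot(u(d),v(y)).
\end{align}
The following estimates are standard in multidimensional renewal theory, cf.~\cite{NS}.

\begin{proposition}\label{prop:green}
Let $u\in\ints^r$ and $t=\alpha\cdot u\geq0$. Then
\begin{align}
G_X(u)\leq C(1+t)^{-(r-1)/2}\exp\Bigl(-c\frac{(\dev u)^2}{1+t}\Bigr).\label{eq:upper}
\end{align}
If $t\geq C$ and $\dev u\leq2\sqrt t$, then
\begin{align}
G_X(u)\geq c\,t^{-(r-1)/2}.\label{eq:lower}
\end{align}
The same holds for $G_Z$ with $s$ in place of $r$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:green}.
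\end{IEEEproof}

\subsection{Small Mismatches}
\begin{proposition}\label{prop:count}
Let the pair be Diophantine.
\begin{itemize}
\item[(i)] Let $u$ and $v$ range over cubes with sides $\sigma,\sigma'\in[1,M^2]$, and let $I$ be an interval of length $\delta$. The number of lattice points with $\omega\cdot(u,v)\in I$ is at most
\begin{align}
1+M^{o(1)}\delta\,\frac{\sigma^r(\sigma')^s}{\max\{\sigma,\sigma'\}}.\label{eq:count}
\end{align}
\item[(ii)] For every $z\in\reals^{r+s}$, there is $n\in\ints^{r+s}$ with
\begin{align}
|n-z|\leq\sigma,\quad|\omega\cdot(n-z)|\leq\sigma^{-(r+s-1)+o(1)}.\label{eq:dense}
\end{align}
\end{itemize}
The terms $o(1)$ refer to $M\to\infty$ and $\sigma\to\infty$, respectively, and are uniform in the other variables.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:count}.
\end{IEEEproof}

These two propositions suggest the value of $\kappa$. Near level $L$, the likely nodes of the target tree take about $L^{(s-1)/2}$ different levels per unit interval. A source path has about $L$ chances to come within $\delta$ of one of them, so we expect to need $\delta L^{(s+1)/2}\geq1$. The same holds with $r$ in place of $s$, which leads to $\delta\approx L^{-\kappa}$. This count is only a heuristic. For a proof, we must control how the leaves chosen at one level deplete the later levels, in both trees at once.

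\section{Partial Matchings}
\label{sec:partial}
A \emph{partial matching} is a finite list of pairs $(d_i,y_i)$ in which the $d_i$ are distinct and prefix-free, and so are the $y_i$. Its \emph{mass} is $\sum_iP(d_i)$.

We call a triple $(\delta,\theta,M)$ \emph{feasible} if the following holds. For every closed interval $I\subset[-\lambda-1,\lambda+1]$ of length $\delta$ that meets $\Gamma$, there is a partial matching with all mismatches in $I$, all levels at most $3M$, and mass in $[\theta,1/10]$.

\subsection{From Lattice Points to Words}
For such an interval, let $\setp(I)$ be the set of lattice points $(u,v)$ with
\begin{align}
&\alpha\cdot u\in[M,2M],\qquad\omega\cdot(u,v)\in I,\nonumber\\
&\dev u\leq\sqrt M,\qquad\dev v\leq\sqrt M.
\end{align}

\begin{proposition}\label{prop:select}
There is a constant $C_1$ such that the following holds for large $M$. Let $\setp\subset\setp(I)$ and $m\geq e^{-M}$. Suppose that every $(u,v)\in\setp$ satisfies
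\begin{align}
C_1m\sum_{(u',v')\in\setp}G_X(u-u')&\leq M^{-(r-1)/2},\label{eq:loadx}\\
C_1m\sum_{(u',v')\in\setp}G_Z(v-v')&\leq M^{-(s-1)/2}.\label{eq:loadz}
\end{align}
Then there is a partial matching with mismatches in $I$, levels at most $3M$, and mass between $\min\{m|\setp|,1/20\}$ and $1/10$.
\end{proposition}
\begin{IEEEproof}
For each $(u,v)\in\setp$, we will choose $\lceil me^{\alpha\cdot u}\rceil$ source strings with coordinates $u$ and equally many target strings with coordinates $v$, and pair them. The source strings have total probability in $[m,2m]$. The target strings have total probability at most $2e^{\lambda+1}m$.

Choose the source strings in order of nondecreasing $\alpha\cdot u$. A new string is then never a proper prefix of an earlier one. When $(u,v)$ is treated, the strings with coordinates $u$ that equal or extend an earlier choice have probability at most
\begin{align}
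2m\sum_{(u',v')\neq(u,v)}G_X(u-u').
\end{align}
By \eqref{eq:lower} and \eqref{eq:loadx}, this is at most $G_X(u)-2m$ if $C_1$ is large enough. Hence enough strings remain. The target strings are chosen separately in order of nondecreasing $\beta\cdot v$, using \eqref{eq:loadz}.

The mass is now at least $m|\setp|$. Each source string has probability at most $e^{-M}$, so if the mass exceeds $1/10$, we can discard pairs until it lies in $[1/20,1/10]$.
\end{IEEEproof}

\subsection{Diophantine Pairs}
\begin{proposition}\label{prop:key}
Let the pair be Diophantine and let $0<\epsilon<1/4$. For large $M$, the triple $(M^{-\kappa+\epsilon},M^{-2\epsilon},M)$ is feasible.
\end{proposition}
\begin{IEEEproof}
Put $\delta=M^{-\kappa+\epsilon}$ and fix $I$. We apply \eqref{eq:dense} at points
\begin{align}
z(t,x)=\bigl(t\mu,(t+x)\nu\bigr),\qquad\omega\cdot z(t,x)=x.
\end{align}

Suppose first that $K=1$. Then all deviations are zero and $\kappa=1$. Take $t=3M/2$, the midpoint $x$ of $I$, and $\sigma=cM$ with $c$ small. This gives a point of $\setp(I)$. We apply Prop.~\ref{prop:select} to this single point with $m=M^{-2\epsilon}$.

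Now let $K\geq2$. We take $\setp=\setp(I)$ and
\begin{align}
m=M^{-(K-1)/2-2\epsilon}.
\end{align}

\emph{Step 1: There are many points.} Use \eqref{eq:dense} with $\sigma=c\sqrt M$, where $c$ is so small that the lattice point found near $z(t,x)$ has both deviations at most $\sqrt M$ and satisfies $|\alpha\cdot u-t|\leq\sqrt M$. Its mismatch differs from $x$ by at most $\gamma=M^{-(r+s-1)/2+o(1)}$. Since $r+s-1\geq2\kappa$, we have $\gamma/\delta\to0$.

Let $t$ run through a grid of spacing $3\sqrt M$ in $[5M/4,7M/4]$, and let $x$ run through a grid of spacing $3\gamma$ in the middle third of $I$. The resulting lattice points are distinct and lie in $\setp$. Therefore
\begin{align}
|\setp|\geq c\sqrt M\,\delta/\gamma=M^{(K-1)/2+\epsilon-o(1)},
\end{align}
and $m|\setp|\geq M^{-2\epsilon}$ for large $M$.

\emph{Step 2: The points interfere little.} Fix $(u,v)\in\setp$. Split the nonzero terms of the sum in \eqref{eq:loadx} according to
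\begin{align}
1+\alpha\cdot(u-u')\in[\tau,2\tau),
\end{align}
where $\tau\leq2M$ is a power of two. By \eqref{eq:upper}, a term with $\dev(u-u')>\sqrt\tau\ln M$ is at most $Ce^{-c\ln^2M}$. As $|\setp|\leq M^C$, these terms sum to $o(1)$.

The remaining $u'$ are covered by $M^{o(1)}\sqrt\tau$ cubes of side $\sqrt\tau$. If $u'$ lies in a given cube, then $\beta\cdot v'$ lies in an interval of length $C\sqrt\tau$, so $v'$ lies in a cube of side $C\sqrt M$. We obtain
\begin{align}
&\sum_{(u',v')\in\setp}G_X(u-u')\nonumber\\
&\quad\oleq{a}M^{o(1)}\sum_\tau\sqrt\tau\,\bigl(1+\delta\tau^{r/2}M^{(s-1)/2}\bigr)\tau^{-(r-1)/2}\nonumber\\
&\quad\oleq{b}M^{o(1)}\bigl(\max\{1,M^{1-r/2}\}+\delta M^{(s+1)/2}\bigr)\label{eq:sum}
\end{align}
where (a) uses \eqref{eq:count} and \eqref{eq:upper}, and (b) holds because there are $O(\ln M)$ values of $\tau$.

Multiply \eqref{eq:sum} by $mM^{(r-1)/2}=M^{(r-K)/2-2\epsilon}$. The first term becomes at most $M^{-2\epsilon+o(1)}$, because $K\geq r$ and $K\geq2$. The second term becomes $M^{-\epsilon+o(1)}$, because $r+s-K=k$. This proves \eqref{eq:loadx} for large $M$.

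We did not assume an order of $r$ and $s$, so the same argument with the sources exchanged proves \eqref{eq:loadz}. Prop.~\ref{prop:select} completes the proof. All bounds are uniform in $I$.
\end{IEEEproof}

\subsection{Arbitrary Pairs}
\begin{proposition}\label{prop:crude}
For every pair and every $0<\delta<1/2$, the triple $(\delta,M^{-K},M)$ is feasible for large $M$. If the probabilities are algebraic, then $M\geq\delta^{-C}$ suffices.
\end{proposition}
\begin{IEEEproof}
It is enough to find one point of $\setp(I)$, since Prop.~\ref{prop:select} then applies with $m=M^{-K}$. Let $n_0$ be a lattice point nearest to $\frac32M(\mu,\nu)$. Then $|\omega\cdot n_0|\leq C$. We need $n_1\in\ints^{r+s}$ with
\begin{align}
|n_1|\leq c\sqrt M,\qquad\omega\cdot n_1\in I-\omega\cdot n_0.
\end{align}
The interval on the right lies in $[-C,C]$ and meets $\Gamma=\omega\cdot\ints^{r+s}$. If $\Gamma$ is discrete, finitely many vectors $n_1$ serve all such intervals, independently of $\delta$. Otherwise $\Gamma$ is dense, and finitely many vectors, depending on $\delta$, serve them all. This proves the first claim, and the second for discrete $\Gamma$.

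Let $\Gamma$ be dense and the probabilities algebraic. Some letters $x,z$ have an irrational ratio $a(x)/b(z)$. By Dirichlet's theorem, there are integers $(i,j)\neq(0,0)$ of size at most $C/\delta$ such that $\gamma=|ia(x)-jb(z)|$ satisfies $0<\gamma\leq\delta$.

Baker's theorem \cite[Theo.~3.1]{Ba} states that a nonzero integer linear form in logarithms of fixed algebraic numbers, with coefficients bounded by $B\geq2$, has modulus at least $B^{-C}$. Thus $\gamma\geq\delta^C$. Every closed interval of length $\delta$ in $[-C,C]$ contains a multiple of $\gamma$, and this multiple equals $\omega\cdot n_1$ with $|n_1|\leq\delta^{-C}$.
\end{IEEEproof}

\section{Achievability}
\label{sec:ach}
\begin{proposition}\label{prop:codes}
There are constants $\delta_0$ and $C$ with the following property. Let $(\delta,\theta,M)$ be feasible with $\delta\leq\delta_0$ and $M\geq\lambda+1$, and let
\begin{align}
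T\geq M\theta^{-1}\ln(1/\delta).\label{eq:T}
\end{align}
Then there are a one-to-one matcher with $\Delta\leq C\delta^2$ and an exact generator with $\Lambda\leq C\delta\ln(1/\delta)$. Both have finite codebooks whose levels lie in $[T,CT]$.
\end{proposition}
The proof occupies the next three subsections.

\subsection{Matching in Rounds}
We maintain a partial matching and two \emph{pools}. These are finite sets of nodes that, together with the matched words, form a complete dictionary and a complete codebook. Initially nothing is matched and each pool is the root. To \emph{expand} a pool to level $t$ means to replace nodes of level less than $t$ by their successors until no such node is left.

Put $T_j=T+4Mj$. Round $j=0,1,\dotsc$ uses a closed interval $I_j\subset[-2\delta,2\delta]$ of length $\delta$ that meets $\Gamma$.
\begin{enumerate}
\item Expand both pools to level $T_j$. All their levels now lie in $[T_j,T_j+\lambda]$.
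\item Pair nodes of the two pools until the smaller pool is exhausted.
\item For each pair $(d_0,y_0)$, take a partial matching for the interval $I_j-w(d_0,y_0)$ from the definition of feasibility. For each of its pairs $(d,y)$, add $(d_0d,y_0y)$ to the matching.
\item Refine the pools just enough to contain the new words, and remove these words from the pools.
\end{enumerate}
The new pairs have mismatches in $I_j$ and levels at most $T_j+\lambda+3M\leq T_{j+1}$. The nodes left in the pools have levels at most $T_{j+1}+\lambda$. This justifies the claim in step 1 of the next round.

Let $\pi,\pi'$ be the probabilities of the source and target pools before a round, and let $m,m'$ be the probabilities that the round removes. Step 2 forms at least $\min\{\pi,\pi'\}e^{T_j}$ pairs. Hence
\begin{align}
\theta e^{-\lambda}\min\{\pi,\pi'\}\leq m\leq\pi/10.\label{eq:progress}
\end{align}
We run $J=\lceil C\theta^{-1}\ln(1/\delta)\rceil$ rounds. By \eqref{eq:T}, we have $T_J\leq CT$.

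\subsection{One-to-One Matchers}
Put $\rho=\ln(\pi/\pi')$. We choose $I_j=[\rho,\rho+\delta]$ if $\rho\geq0$, and $I_j=[\rho-\delta,\rho]$ otherwise.

These intervals meet $\Gamma$. This is clear if $\Gamma$ is dense. If $\Gamma$ is discrete, take $\delta_0$ below its spacing. By induction, $\rho=0$ and all mismatches are zero in every round.

We claim that $|\rho|\leq\delta$ throughout. Suppose $0\leq\rho\leq\delta$ before a round. By \eqref{eq:progress}, for small $\delta_0$ each pool loses at most one eighth of its probability. We have $\pi/\pi'\leq m/m'\leq e^{2\delta}$. The left inequality shows that $\rho$ does not increase. The right inequality and $\pi\geq\pi'$ give
\begin{align}
\frac{\pi-m}{\pi'-m'}\geq\frac{\pi'-e^{2\delta}m'}{\pi'-m'}\geq1-\frac{e^{2\delta}-1}{7}\geq e^{-\delta}.
\end{align}
The case $\rho<0$ is symmetric, and the claim follows.

By \eqref{eq:progress}, each round now reduces $\pi$ at least by the factor $1-c\theta$. After $J$ rounds, we have $\pi,\pi'\leq\delta^2$. Expand the source pool to level $T_J$ and the target pool to level $T_J+\lambda+1$. The source pool has at most $\pi e^{T_J+\lambda}$ nodes, and the target pool has at least that many. Map the former injectively into the latter. These last mismatches are bounded by $2\lambda+1$.

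We have obtained an injective mapping $f\colon\setd\to\setc$. With $w_d=w(d,f(d))$,
\begin{align}
\Delta&=\sum_{d\in\setd}P(d)w_d\nonumber\\
&\oeq{a}\sum_{d\in\setd}P(d)\bigl(w_d+e^{-w_d}-1\bigr)+Q\bigl(\setc\setminus f(\setd)\bigr)\nonumber\\
&\oleq{b}C\delta^2+C\pi+\pi'\leq C\delta^2.
\end{align}
Step (a) holds because $P(d)e^{-w_d}=Q(f(d))$. For (b), we used $|w_d|\leq2\delta$ for the words matched in the rounds, and that every unused codeword belongs to the target pool.

\subsection{Exact Generators}
We now choose $I_j=[-\delta,0]$ in every round. Each matched pair has a \emph{deficit}
\begin{align}
0\leq Q(y)-P(d)\leq\delta Q(y).
\end{align}
Thus $m'\geq m$ and $\pi'\leq\pi$ in every round. By \eqref{eq:progress}, we have $\pi'\leq\delta^2$ after $J$ rounds.

It remains to fill the deficits. Filling them from the source pool could lose entropy of order $T\delta$, because the pool nodes lie much deeper than the matched words. We therefore fill each deficit from a node at nearly the level of its own pair.

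\emph{Step 1: Donors.} Sort the matched pairs into classes by $t=\lfloor a(d)\rfloor$. Put $N=\lfloor1/(6\delta)\rfloor$, and divide each class into groups of $N+1$ pairs. At most $N$ pairs of a class are left over. Return both words of these pairs to the pools.

Break up one pair in each group. Its target word returns to the target pool, and its source word becomes the \emph{donor} of the group. The other $N$ pairs are \emph{kept}. Their deficits sum to at most $2N\delta e^{-t}\leq e^{-t}/3$, whereas the donor has probability at least $e^{-t-1}$. So the donor exceeds the sum of the deficits by at least $e^{-t-4}\geq e^{-T_J-4}$.

A donor has at most the fraction $e/(N+1)$ of the mass of its group. The leftover pairs have probability at most $CNe^{-T}$, and $e^{-T}\leq\delta^{10}$ by \eqref{eq:T}. Hence the target pool now has probability at most $C\delta$. Expand it to level $T_J+4$. The codebook consists of this pool and the kept target words.

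\emph{Step 2: Intervals.} Represent the donors, followed by the nodes of the source pool, by adjacent intervals whose lengths are their probabilities. At the left end of each donor, mark one interval for each positive deficit of its group. Label it with the corresponding codeword.

Both trees have total probability one. Therefore the unmarked length equals the probability of the target pool. Lay the words of that pool along the unmarked part, from left to right, cutting them where a marked stretch intervenes. Each of these words has probability at most $e^{-T_J-4}$, so by Step 1 it is cut into at most two intervals.

The line is now divided into finitely many labeled intervals. We apply the interval algorithm of Han and Hoshi \cite{HH}. A source node is subdivided into its successors, in proportion to their probabilities, until it lies within one labeled interval. It is then mapped to the label. Each kept source word is mapped to its partner. Only finitely many points of the line are never resolved, so the dictionary is complete. Every codeword $y$ receives probability exactly $Q(y)$.

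\emph{Step 3: The loss.} Denote the mapping by $f$. We have
\begin{align}
\Lambda=\sum_{d\in\setd}P(d)\ln\frac{Q(f(d))}{P(d)}.\label{eq:loss}
\end{align}
The kept source words contribute at most $\delta$. Let $V$ be a labeled interval of length $|V|$. We show that the dictionary words in $V$ satisfy
\begin{align}
\sum_{d\subset V}P(d)\ln\frac{|V|}{P(d)}\leq C|V|.\label{eq:V}
\end{align}

A word in $V$ that arose by subdivision has a predecessor with an endpoint of $V$ in its interior. Such predecessors lie on two paths, and probabilities decrease geometrically along a path. For each integer $i\geq0$, there are thus at most $C$ such words with $e^{-i-1}<P(d)/|V|\leq e^{-i}$. They contribute at most $C|V|\sum_i(i+1)e^{-i}$.

Any other word in $V$ is one of the original nodes on the line, so $P(d)\geq e^{-T_J-\lambda}$. In this case $V$ is not a deficit, so $|V|\leq e^{-T_J-4}$ and $\ln(|V|/P(d))\leq\lambda$. This proves \eqref{eq:V}.

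By \eqref{eq:V}, an interval $V$ with label $y$ contributes at most
\begin{align}
|V|\Bigl(C+\ln\frac{Q(y)}{|V|}\Bigr)
\end{align}
to \eqref{eq:loss}. For a deficit, $|V|\leq\delta Q(y)$, and the contribution is at most $CQ(y)\delta\ln(1/\delta)$. A word $y$ of the target pool labels at most two intervals and contributes at most $CQ(y)$. This pool has probability at most $C\delta$. Summing gives $\Lambda\leq C\delta\ln(1/\delta)$ and proves Prop.~\ref{prop:codes}.

\subsection{Exact Matchers}
Apply Prop.~\ref{prop:codes} with the sources exchanged, given a triple that is feasible for the exchanged pair. This yields an exact generator $g\colon\setc\to\setd$ that converts $P_Z$ into $P_X$. To encode $d$, draw $y\in g^{-1}(d)$ with probability $Q(y)/P(d)$. Then $P_Y=Q$ and $D=g(Y)$. We obtain an exact matcher whose $\Psi$ is the loss of $g$. Since
\begin{align}
\expop[\ell(Y)]\entop(P_Z)=\expop[a(D)]+\Psi,
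\end{align}
its expected codeword length lies between $cT$ and $CT$.

\subsection{Upper Bounds in Theorems \ref{thm:main} and \ref{thm:all}}
Given $L$, take $T=cL$ with $c$ so small that all three codes have $\expop[\ell(Y)]\leq L$. Their expected lengths are also at least a constant times $L$. The hypotheses of both theorems are symmetric in the sources. By \eqref{eq:rate}, whenever Prop.~\ref{prop:codes} applies to the pair and to the exchanged pair, we have
\begin{align}
\max\{R_{\rm g}(L)-R_0,\;R_0-R_{\rm m}(L)\}&\leq\frac{C\delta\ln(1/\delta)}{L},\label{eq:up1}\\
\bar\Delta(L)&\leq\frac{C\delta^2}{L}.\label{eq:up2}
\end{align}

For a Diophantine pair, use Prop.~\ref{prop:key} with $M=T^{1-4\epsilon}$. Then \eqref{eq:T} holds for large $L$, and $\delta=L^{-\kappa+O(\epsilon)}$. As $\epsilon$ is arbitrary, we obtain the upper bounds in \eqref{eq:gen}--\eqref{eq:one}.

For an arbitrary pair, fix $\delta\leq\delta_0$ and a triple from Prop.~\ref{prop:crude}. Then \eqref{eq:T} holds for all large $L$. The constant in \eqref{eq:up1} and \eqref{eq:up2} does not depend on $\delta$, so the left-hand sides are $o(1/L)$. For algebraic probabilities, \eqref{eq:T} holds as soon as $T\geq\delta^{-C}$, and we may take $\delta=L^{-c}$. This proves Theorem~\ref{thm:all}.

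\section{Converses}
\label{sec:conv}
\subsection{The Costs Bound the Mismatch}
\begin{proposition}\label{prop:mismatch}
For every code, $W=w(D,Y)$ satisfies
\begin{align}
\expop|W|\leq\Lambda+\Psi+\Delta+\sqrt{2\Delta}.
\end{align}
\end{proposition}
\begin{IEEEproof}
By Bayes' rule,
\begin{align}
W=\ln P_{D|Y}(D|Y)-\ln P_{Y|D}(Y|D)+\ln\frac{P_Y(Y)}{Q(Y)}.\nonumber
\end{align}
The first two terms have mean absolute values $\Lambda$ and $\Psi$. For the third term,
\begin{align}
\expop\Bigl|\ln\frac{P_Y(Y)}{Q(Y)}\Bigr|&=\Delta+2\expop\Bigl[\Bigl(\ln\frac{Q(Y)}{P_Y(Y)}\Bigr)^+\Bigr]\nonumber\\
&\oleq{a}\Delta+\lVert P_Y-Q\rVert_1\oleq{b}\Delta+\sqrt{2\Delta}
\end{align}
where (a) uses $\ln x\leq x-1$, and (b) is Pinsker's inequality.
\end{IEEEproof}

\subsection{Small Mismatches Are Rare}
\begin{proposition}\label{prop:converse}
Let the pair be Diophantine and let $0<\epsilon<1/2$. For large $L$, every code with $\expop[\ell(Y)]\leq L$ satisfies
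\begin{align}
\sqrt\Delta+\Lambda+\Psi\geq L^{-\kappa-\epsilon}/20.
\end{align}
\end{proposition}
\begin{IEEEproof}
Put $\delta=L^{-\kappa-\epsilon}$ and suppose that a code violates the bound. By Prop.~\ref{prop:mismatch}, $\expop|W|\leq\delta/8$. By Markov's inequality, the event
\begin{align}
|W|\leq\delta,\qquad b(Y)\leq8\lambda L\label{eq:event}
\end{align}
has probability at least $3/4$. On this event, both levels are at most $L'=8\lambda L+1$. The vector $(u(D),v(Y))$ is never zero, since words are nonempty.

If $K=1$, then \eqref{eq:dio} gives $|W|\geq L^{-1-o(1)}>\delta$ on \eqref{eq:event}, a contradiction. So let $K\geq2$ and put $\eta=\epsilon/(2(r+s))$.

For any sets $\mathcal U,\mathcal V$ of coordinates, we have
\begin{align}
\Pr\{u(D)\in\mathcal U\}&\leq\sum_{u\in\mathcal U}G_X(u),\label{eq:hitx}\\
\Pr\{v(Y)\in\mathcal V\}&\leq\sum_{v\in\mathcal V}G_Z(v)+\sqrt{2\Delta},\label{eq:hitz}
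\end{align}
where the second line uses Pinsker's inequality. Call a point of level $t$ \emph{central} if its deviation is at most $L^\eta\sqrt{1+t}$. Strings of level at most $L'$ have at most $L^C$ different coordinates. By \eqref{eq:upper}, \eqref{eq:hitx}, and \eqref{eq:hitz}, the probability that $D$ or $Y$ has level at most $L'$ and is not central is $o(1)$.

Let $\setp$ be the set of nonzero $(u,v)$ such that $u$ and $v$ are central, both levels lie in $[0,L']$, and $|\omega\cdot(u,v)|\leq\delta$. We have shown that
\begin{align}
\Pr\{(u(D),v(Y))\in\setp\}\geq3/4-o(1).\label{eq:likely}
\end{align}
We now bound this probability from above by using the source of larger rank. Assume $r=K$ and $s=k$, and use \eqref{eq:hitx}. In the other case, the argument is the same with \eqref{eq:hitz}.

A point of $\setp$ with $\alpha\cdot u\leq L^{2\eta}$ would have norm at most $CL^{2\eta}$. By \eqref{eq:dio}, its mismatch would be at least $L^{-\epsilon}>\delta$ in modulus. So there is no such point.

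Next, consider the points with $\alpha\cdot u\in[\tau,2\tau]$, where $L^{2\eta}\leq\tau\leq L'$. They lie within distance $CL^\eta\sqrt\tau$ of the segment $\{t(\mu,\nu)\colon\tau\leq t\leq2\tau\}$. They are therefore covered by $C\sqrt\tau L^{-\eta}$ cubes of side $L^\eta\sqrt\tau$. The sum of $G_X(u)$ over these points satisfies
\begin{align}
\sum G_X(u)&\oleq{a}\frac{C\sqrt\tau L^{-\eta}}{\tau^{(K-1)/2}}\Bigl(1+L^{o(1)}\delta\,(L^\eta\sqrt\tau)^{K+k-1}\Bigr)\nonumber\\
&\leq C\tau^{1-K/2}L^{-\eta}+L^{\epsilon/2+o(1)}\delta\,\tau^{\kappa}\nonumber\\
&\oleq{b}CL^{-\eta}+L^{-\epsilon/2+o(1)}
\end{align}
where (a) uses \eqref{eq:count} and \eqref{eq:upper}, and (b) uses $K\geq2$ and $\tau\leq L'$. Summing over $O(\ln L)$ values of $\tau$ shows that the probability in \eqref{eq:likely} is $o(1)$, a contradiction. None of the estimates depends on the code.
\end{IEEEproof}

Prop.~\ref{prop:converse} proves \eqref{eq:joint}. For exact generators and exact matchers, it gives $\Lambda\geq L^{-\kappa-o(1)}$ and $\Psi\geq L^{-\kappa-o(1)}$, respectively. For one-to-one matchers, it gives $\Delta\geq L^{-2\kappa-o(1)}$. We divide by $\expop[\ell(Y)]\leq L$ and use \eqref{eq:rate} to obtain the lower bounds in \eqref{eq:gen}--\eqref{eq:one}. This completes the proof of Theorem~\ref{thm:main}.

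\appendix
\subsection{Proof of Prop.~\ref{prop:generic}}
\label{app:generic}
We use the following theorem of Kleinbock and Margulis \cite{KM}. Let $g_1,\dotsc,g_q$ be real analytic on a connected open subset of a Euclidean space, and let $1,g_1,\dotsc,g_q$ be linearly independent over $\reals$. Then for almost every point $x$ and every $\epsilon>0$, only finitely many integer vectors $(n_0,\dotsc,n_q)$ satisfy
\begin{align}
\Bigl|n_0+\sum_{i=1}^qn_ig_i(x)\Bigr|\leq\prod_{i=1}^q\max\{1,|n_i|\}^{-1-\epsilon}.
\end{align}
In particular, the left-hand side does not vanish for any nonzero vector, since all multiples of that vector would be solutions.

The letter levels of both sources are positive analytic functions on the product of the open probability simplices. Together with the constant function, they are linearly independent. Indeed, if one probability tends to zero while the others stay bounded away from zero, then only one level is unbounded.

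For each letter, apply the theorem to the quotients of the other levels by the level of this letter. For almost every pair, the levels are then linearly independent over $\mathbb Q$, so they form bases $\alpha$ and $\beta$. Given $n$, we use the letter at which $|n_i|$ is largest and obtain \eqref{eq:dio}. If one source is uniform, replace its levels by the single constant level of its letters and argue in the same way.

\subsection{Proof of Prop.~\ref{prop:green}}
\label{app:green}
Let $S_n$ be the random walk on $\ints^r$ whose step is $0$ with probability $1/2$ and has the distribution of $u(X)$ otherwise. Then
\begin{align}
2G_X(u)=\sum_{n\geq0}\Pr\{S_n=u\}.\label{eq:lazy}
\end{align}
The mean step is $h\mu$ with $h=\entop(P_X)/2$. The steps are bounded, include $0$, and generate $\ints^r$. By the local central limit theorem \cite[Sec.~22]{BR}, there is a nondegenerate centered Gaussian density $\phi$ such that
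\begin{align}
\sup_u\Bigl|n^{r/2}\Pr\{S_n=u\}-\phi\Bigl(\frac{u-nh\mu}{\sqrt n}\Bigr)\Bigr|\to0.\label{eq:llt}
\end{align}
Let $t$ be large and $\dev u\leq2\sqrt t$. Each $n$ with $|n-t/h|\leq\sqrt t$ contributes at least $ct^{-r/2}$ to \eqref{eq:lazy}. This proves \eqref{eq:lower}.

For \eqref{eq:upper}, we may assume $u\neq0$ and $G_X(u)>0$. Then $\dev u\leq Ct$, and only $n\geq c(1+t)$ contribute. Split the walk into two halves. If $S_n=u$, then one half differs from its mean by at least $|u-nh\mu|/2$. We bound this event by Hoeffding's inequality. We bound the probability that the other half takes the required value by $Cn^{-r/2}$, using \eqref{eq:llt}. Since $|u-nh\mu|\geq c(\dev u+|t-nh|)$, we get
\begin{align}
\Pr\{S_n=u\}\leq\frac{C}{n^{r/2}}\exp\Bigl(-c\frac{(\dev u)^2+(t-nh)^2}{n}\Bigr).\nonumber
\end{align}
The sum over $n\leq2(1+t)/h$ is bounded by the right-hand side of \eqref{eq:upper}. The remaining terms sum to at most $Ce^{-c(1+t)}$. Because $\dev u\leq Ct$, this is also bounded by the right-hand side of \eqref{eq:upper} after adjusting the constants.

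\subsection{Proof of Prop.~\ref{prop:count}}
\label{app:count}
(i) The difference $n$ of two lattice points in the product of the cubes satisfies
\begin{align}
\Pi(n)\leq B:=\frac{\sigma^r(\sigma')^s}{\max\{\sigma,\sigma'\}}\leq M^C.
\end{align}
By \eqref{eq:dio}, the mismatches of distinct points differ by at least $M^{-o(1)}/B$. This gives \eqref{eq:count}.

(ii) We use the classical transference argument. Put $q=r+s$. For large $\sigma$, the symmetric convex body
\begin{align}
\mathcal K=\{x\in\reals^q\colon|x|\leq\sigma,\;|\omega\cdot x|\leq\sigma^{1-q}\}
\end{align}
has volume at least $c$. Let $\xi_1\leq\dotsb\leq\xi_q$ be its successive minima with respect to $\ints^q$. By \eqref{eq:dio}, every nonzero lattice point with $|n|\leq\sigma$ has $|\omega\cdot n|\geq\sigma^{1-q-o(1)}$. Hence $\xi_1\geq\sigma^{-o(1)}$. Minkowski's second theorem \cite[Chap.~VIII]{Ca} states that $\xi_1\dotsb\xi_q\operatorname{vol}\mathcal K\leq2^q$, so $\xi_q\leq\sigma^{o(1)}$.

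The body $\xi_q\mathcal K$ contains $q$ linearly independent lattice points. Write $z$ in this basis and round the coefficients to integers. This gives a lattice point in $z+q\xi_q\mathcal K$. Applying this with $\sigma^{1-\epsilon}$ in place of $\sigma$, for arbitrary $\epsilon>0$, proves \eqref{eq:dense}.

\end{document}
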